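\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\res}{{\rm res}}
\newcommand{\col}{{\rm col}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\LARGE \bf
Robust Acceleration for Monotone and Subnetwork Zero-Sum Games with Uncoordinated Restarting
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study distributed Nash equilibrium seeking in games whose pseudo-gradient is the gradient of an $L$-smooth convex function plus an $M$-Lipschitz monotone coupling. Two-subnetwork bilinear zero-sum games are a special case. We design a time-invariant algorithm, without timers or reset signals, in which every coordinate restarts its own momentum. From any initial state, and after a transient, the current iterate has gap $\mathcal O(MD^2/k)$ on strategy sets of diameter $D$. This rate is optimal and does not depend on $L$, although only explicit gradient steps are taken. The same algorithm converges linearly under an unknown error bound, at the optimal rate for ill-conditioned games, and it is input-to-state stable under persistent disturbances of all its variables. The results hold in $\ell_p$ geometry, with polylogarithmic dependence on the dimension for simplices.
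\end{abstract}

\section{INTRODUCTION}

In a two-subnetwork zero-sum game, two teams of agents have opposite objectives, and each agent knows only its own part of the payoff \cite{gharesifard,lou}. An algorithm that seeks a Nash equilibrium (NE) of such a game should be fast and should tolerate disturbances. It should also require little cooperation, since the two teams are adversaries.

The attainable speed is well understood in the centralized Euclidean setting. Let $L$ be the smoothness constant of the private costs, $M$ the norm of the coupling, and $D$ the diameter of the strategy set. The optimal duality gap after $k$ iterations is of order $LD^2/k^2+MD^2/k$ \cite{chen,ouyang}. Thus the benefit of Nesterov's acceleration in a game is that it removes $L$ from the leading term. For $\mu$-strongly convex costs, the optimal number of iterations per digit of accuracy is of order $\sqrt{L/\mu}+M/\mu$ \cite{kovalev,zhang}. Anchoring gives last-iterate residuals of order $(L+M)D/k$ \cite{yoon,cai}, and accelerated fixed-point methods have recently been developed for networks \cite{nguyen}. These methods use an iteration counter or the value of $\mu$. Restarted methods can adapt to unknown regularity \cite{gilpin,diakonikolas,applegate,sun}, but they test a global quantity and restart all variables together. Linear time-invariant methods with finite memory avoid both requirements, but their last iterates cannot beat the order $1/\sqrt k$ \cite{golowich}.

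Vanishing coefficients can also destroy robustness \cite{poveda}. Restarting a bounded timer restores it, and this idea was carried over to networks in \cite{ochoa1,ochoa2}. The work closest to ours is that of Li, Pavel and Malikopoulos \cite{li}. They applied timer restarts to an accelerated primal-dual mirror-descent flow, and studied its robust stability for strictly convex two-subnetwork bilinear games with an interior NE. Their timers are synchronized by pulses that cross between the two subnetworks. Their accelerated estimate holds between consecutive restarts and gives no rate in the elapsed time. They proposed $N$-player monotone games as a next step.

This paper shows that acceleration and robustness can be obtained together in monotone games, with no timers and no coordination of restarts. We make two contributions.
a) We design a time-invariant distributed algorithm whose current iterate has gap $\mathcal O(MD^2/k)$ after a transient. Under an error bound with unknown constant $\kappa$, it needs $\mathcal O(1+M\kappa+L/M)$ iterations per digit. Neither strict convexity nor an interior or unique NE is assumed.
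b) We prove that the algorithm is input-to-state stable, with explicit bounds, and that all guarantees extend to $\ell_p$ geometry for $1<p\le2$.

The proof rests on two facts. First, the derivative feedback used in \cite{li}, with its gain frozen, has a storage function that does not refer to any equilibrium. Second, if local restarts dissipate little energy, then the iterate keeps moving in essentially one direction, which monotonicity does not allow for long.

\section{MATHEMATICAL PRELIMINARIES}

This section fixes the notation and collects the standard facts that we use.

\emph{Notation:}
A vector $z=\col\{z^1,\dots,z^N\}\in\R^n$ has one block for each of $N$ agents. Subscripts $j,k,t$ denote iterations, and $l$ denotes a scalar coordinate. The distance from $z$ to a set $\mathcal S$ is $|z|_{\mathcal S}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They depend on no problem data, and we make no attempt to optimize them. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{goebel}.

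\emph{Norms:}
Fix $q\ge2$ and let $p=q/(q-1)$. Strategies are measured in the norm $\|\cdot\|$ and gradients in its dual $\|\cdot\|_*$, where
$$\|z\|^2=\sum\nolimits_i\|z^i\|_p^2,\qquad \|s\|_*^2=\sum\nolimits_i\|s^i\|_q^2 .$$
The Euclidean case is $q=2$. For a pair of vectors, put $\|(s,b)\|_*^2=\sum_i\|\col\{s^i,b^i\}\|_q^2$ and
$$K(s,b)=\tfrac12\|(s,b)\|_*^2,\qquad v(s,b)=\nabla_sK(s,b).$$
For a coordinate $l$ of block $i$,
\begin{equation}
\label{eq:v}
v_l(s,b)=\|\col\{s^i,b^i\}\|_q^{2-q}\,|s_l|^{q-1}\,{\rm sgn}(s_l),
\end{equation}
with $v_l=0$ if the block vanishes. Hence $\|v(s,b)\|\le\|(s,b)\|_*$, and $v(s,b)=s$ when $q=2$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ \cite{ball}. The usual two-sided bound for smooth convex functions therefore gives
\begin{equation}
\label{eq:smooth}
\begin{aligned}
&\tfrac1{2q}\|v(w',b)-v(w,b)\|^2\\
&\quad\le K(w',b)-K(w,b)-\ip{w'-w}{v(w,b)}\\
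&\quad\le\tfrac q2\|w'-w\|_*^2 .
\end{aligned}
\end{equation}

\emph{Variational Inequalities:}
Let $\Z\subset\R^n$ be compact and convex, with normal cone $\mathcal N_\Z$, and let $F$ be continuous. The set $\Z^\star$ of points $z\in\Z$ with $0\in F(z)+\mathcal N_\Z(z)$ is nonempty and compact. If $F$ is monotone, then $z\in\Z$ belongs to $\Z^\star$ if and only if $\ip{F(u)}{z-u}\le0$ for all $u\in\Z$ \cite{facchinei}. The residual of $z\in\Z$ is
$$\res(z)=\min\{\|F(z)+\xi\|_*:\xi\in\mathcal N_\Z(z)\}.$$
An error bound holds with constant $\kappa>0$ if
\begin{equation}
\label{eq:eb}
|z|_{\Z^\star}\le\kappa\,\res(z),\quad\forall z\in\Z .
\end{equation}
Such a $\kappa$ exists if $F$ is strongly monotone. By \cite{robinson} and compactness, it also exists if $F$ is affine and $\Z$ is a polytope.

\emph{Robust Stability:}
Consider a discrete-time system with state $\zeta_k$ and disturbances bounded by $\epsilon$. A compact set $\mathcal A$ is input-to-state stable (ISS) if there are $\chi\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$ such that every solution satisfies
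$$|\zeta_k|_{\mathcal A}\le\chi(|\zeta_0|_{\mathcal A},k)+\alpha(\epsilon),\quad\forall k\ge0,\ \epsilon\ge0 .$$
This implies uniform global asymptotic stability for $\epsilon=0$ and semi-global practical asymptotic stability as $\epsilon\to0^+$, which together form the structural robustness property of \cite{li}.

\section{PROBLEM STATEMENT}

Consider a game in which agent $i$ chooses $z^i\in\Z^i$ to minimize a cost that is convex in $z^i$. Let $\Z=\Z^1\times\dots\times\Z^N$, and let $F$ stack the gradients of the costs with respect to the agents' own variables. The set of NE is then $\Z^\star$.

\begin{assumption}
\label{ass:game}
The sets $\Z^i$ are compact and convex, and $\Z$ has diameter $D>0$. Moreover, $F=\nabla h+A$, where $h:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and $A:\R^n\to\R^n$ is monotone and $M$-Lipschitz. Here $L\ge0$ and $M>0$ are any upper bounds, taken from $\|\cdot\|$ to $\|\cdot\|_*$.
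\end{assumption}

We measure the quality of $z\in\Z$ by $\res(z)$ and by
\begin{equation*}
\begin{aligned}
\Gap(z)&=\max\nolimits_{u\in\Z}G(z,u),\\
G(z,u)&=h(z)-h(u)+\ip{A(u)}{z-u}.
\end{aligned}
\end{equation*}
Convexity and monotonicity give
\begin{equation}
\label{eq:sandwich}
\ip{F(u)}{z-u}\le G(z,u)\le\ip{F(z)}{z-u}.
\end{equation}
Thus $\Gap$ is continuous and nonnegative on $\Z$, and it vanishes exactly on $\Z^\star$.

The two-subnetwork game of \cite{li} fits this model. Let $x\in X$ and $y\in Y$ stack the local strategies of the two subnetworks, where $X$ and $Y$ are products of compact convex sets. The payoff is
$$U(x,y)=f(x)+x^\top By-g(y),$$
where $f$ and $g$ are sums of private smooth convex costs, and $B$ is supported on the links between the subnetworks. With $\mathcal L_1$ and $\mathcal L_2$ the block Laplacians of the subnetworks, the feasible sets are $\Omega_1=X\cap\ker\mathcal L_1$ and $\Omega_2=Y\cap\ker\mathcal L_2$. Under Slater's condition, the Lagrangian
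$$S(x,\lambda,y,\mu)=U(x,y)+\lambda^\top\mathcal L_1x-\mu^\top\mathcal L_2y$$
has a saddle point $(x^\star,\lambda^\star,y^\star,\mu^\star)$. We confine each entry of $\lambda$ and $\mu$ to $[-\Lambda,\Lambda]$, where $\Lambda\ge1+\max\{\|\lambda^\star\|_\infty,\|\mu^\star\|_\infty\}$. Each agent owns its strategy and its multiplier. Assumption \ref{ass:game} then holds for $z=(x,\lambda,y,\mu)$, with $h(z)=f(x)+g(y)$ and the skew-symmetric map
$$A(z)=(By+\mathcal L_1\lambda,\,-\mathcal L_1x,\,\mathcal L_2\mu-B^\top x,\,-\mathcal L_2y).$$

\begin{lemma}
\label{lem:network}
In the two-subnetwork game, $\Gap(z)$ bounds from above both the consensus error $\|\mathcal L_1x\|_1+\|\mathcal L_2y\|_1$ and the duality gap $\max_{y'\in\Omega_2}U(x,y')-\min_{x'\in\Omega_1}U(x',y)$. In particular, $(x,y)$ is an NE whenever $z\in\Z^\star$.
\end{lemma}

\emph{Proof:}
For $u=(x',\lambda',y',\mu')$, direct expansion gives
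$$G(z,u)=S(x,\lambda',y',\mu)-S(x',\lambda,y,\mu').$$
For the first bound, take $x'=x^\star$, $y'=y^\star$, $\lambda'=\lambda^\star+{\rm sgn}(\mathcal L_1x)$ and $\mu'=\mu^\star+{\rm sgn}(\mathcal L_2y)$, and use the saddle-point inequality. For the second, take $x'\in\Omega_1$, $y'\in\Omega_2$ and zero multipliers.
$\hfill\square$

The flow of \cite{li} attains $\mathcal O(1/t^2)$ through a gain that grows linearly in $t$. By the lower bound in \cite{ouyang}, no explicit first-order discretization can retain this rate per iteration. The next example shows what happens when timer restarts keep the gain bounded.

\begin{example}
\label{ex:timer}
Take one scalar agent in each subnetwork, with $B=1$ and $f=g=\frac\vartheta2(\cdot)^2$. With Euclidean generating functions, synchronized timers and inactive constraints, the restarted flow of \cite{li} is
\begin{equation*}
\begin{aligned}
\dot x&=(\hat x-x)/\sigma(t), & \dot{\hat x}&=-\sigma(t)(\vartheta x+\hat y),\\
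\dot y&=(\hat y-y)/\sigma(t), & \dot{\hat y}&=\sigma(t)(\hat x-\vartheta y),
\end{aligned}
\end{equation*}
where $\sigma$ is a positive sawtooth. For $\vartheta=0$, the quantity $\hat x^2+\hat y^2$ is conserved. By continuous dependence, the time needed to halve it tends to infinity as $\vartheta\to0^+$. Yet these games are strictly convex, and $L$, $M$ and $D$ stay bounded.
\end{example}

We therefore look for restarts that remove energy from the rotation caused by the coupling, whatever its frequency.

\section{DISTRIBUTED ACCELERATED ALGORITHM WITH UNCOORDINATED RESTARTING}

Each agent keeps its strategy $z^i$, an active momentum $s^i$ and a stored momentum $b^i$. Gradients act on the active momentum. The stored one changes only at restarts.

\subsection{Local Restarts}

For scalars $w$ and $b$, define
\begin{equation}
\label{eq:reset}
R(w,b)=
\begin{cases}
\big(\frac{w+b}2,\frac{w+b}2\big), &{\rm if}~|w-b|>|b|/q,\\
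(w,b), &{\rm otherwise}.
\end{cases}
\end{equation}
We call the first case a restart. For vectors, $R$ acts on each coordinate separately. It preserves $w+b$ and does not increase $K$. Its output $(s^+,b^+)$ always satisfies
\begin{equation}
\label{eq:band}
|s^+_l-b^+_l|\le|b^+_l|/q .
\end{equation}
A restart is an inelastic collision of two equal masses, in the spirit of a mechanical impact damper \cite{masri}. Resets were used to remove energy from Hamiltonian flows in \cite{teel}, and non-Euclidean kinetic energies were used in \cite{maddison}.

\subsection{Time-Invariant Accelerated Dynamics}

Set
\begin{equation}
\label{eq:par}
\eta=\frac1{4q(L+M)},\quad\gamma=\frac M{2(L+M)},\quad\beta=1-\gamma .
\end{equation}
Then $\beta\ge\frac12$, $\eta L\le\frac1{4q}$ and $\gamma/\eta=2qM$. Write $v_k=v(s_k,b_k)$ for the velocity and $P_k=s_k+b_k$ for the total momentum. From an arbitrary state $(z_0,s_0,b_0)\in\Z\times\R^n\times\R^n$, the algorithm performs, for $k\ge1$,
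\begin{equation}
\label{alg}
\begin{aligned}
a_k&=A(z_{k-1}-v_{k-1}/\gamma),\\
w_k&=s_{k-1}-\gamma P_{k-1}+\eta\nabla h(z_{k-1}-v_{k-1})\\
&\quad+\eta a_k+\xi_k+e^1_k,\qquad \xi_k\in\mathcal N_\Z(z_k),\\
z_k&=z_{k-1}-v(w_k,b_{k-1})+e^2_k,\\
\bar w_k&=w_k+\eta\big[A(z_{k-1}+(z_k-z_{k-1})/\gamma)-a_k\big],\\
(s_k,b_k)&=R(\bar w_k+e^3_k,\ b_{k-1}+e^4_k).
\end{aligned}
\end{equation}
The disturbances are arbitrary, subject to
$$\max\{\|e^1_k\|_*,\|e^2_k\|,\|e^3_k\|_*,\|e^4_k\|_*\}\le\epsilon .$$
The nominal algorithm corresponds to $\epsilon=0$.

The equations for $w_k$ and $z_k$ describe one projection. Let $w_k^\circ=w_k-\xi_k$, which is explicit, and let $K^*$ be the convex conjugate of $K(\cdot,b_{k-1})$. Since $K(\cdot,b_{k-1})$ is differentiable, strictly convex and of quadratic growth, $K^*$ is finite, differentiable and strictly convex. The unique solution is
$$z_k={\rm argmin}_{u\in\Z}\big\{\ip{w_k^\circ}{u}+K^*(z_{k-1}+e^2_k-u)\big\},$$
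with $w_k=\nabla K^*(z_{k-1}+e_k^2-z_k)$. This problem separates over the agents. For $q=2$ and $\epsilon=0$, it reads $z_k={\rm proj}_\Z(z_{k-1}-w_k^\circ)$ and $w_k=z_{k-1}-z_k$.

\begin{remark}
In one iteration, agent $i$ evaluates its block of $\nabla h$ once and its block of $A$ twice. In the two-subnetwork game, this amounts to one private gradient and two exchanges with neighbors. The agents iterate in rounds and share the constants \eqref{eq:par}, but they keep no counter and announce no restarts. The coupling is evaluated at look-ahead points, which may lie outside $\Z$. This is the derivative feedback of \cite{li} with the constant gain $1/\gamma$. The correction in $\bar w_k$ follows Tseng \cite{tseng}.
\end{remark}

\begin{remark}
By \eqref{eq:par} and the $q$-Lipschitz continuity of $v$, errors of size $\epsilon$ in the messages or in the stored values of $z$, $s$ and $b$ amount to disturbances of size $Cq\epsilon$ in \eqref{alg}. Since $e^3_k$ and $e^4_k$ enter the test in \eqref{eq:reset}, they may also trigger or suppress restarts.
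\end{remark}

\subsection{Main Results}

Assumption \ref{ass:game} is in force throughout. We begin with the storage function. Define
\begin{equation*}
\begin{aligned}
m_k&=z_{k-1}-z_k,\qquad \hat z_k=z_{k-1}-m_k/\gamma,\\
\varphi_k&=\eta\nabla h(z_{k-1}-v_{k-1})+\eta A(\hat z_k)+\xi_k .
\end{aligned}
\end{equation*}
Then \eqref{alg} gives
\begin{equation}
\label{eq:momentum}
\begin{aligned}
\bar w_k&=s_{k-1}-\gamma P_{k-1}+\varphi_k+e^1_k,\\
P_k&=\beta P_{k-1}+\varphi_k+e^1_k+e^3_k+e^4_k .
\end{aligned}
\end{equation}
For the analysis only, let $\pi_0=P_0$ and $\pi_k=\beta\pi_{k-1}+\varphi_k$. Summing a geometric series yields
\begin{equation}
\label{eq:shadow}
\gamma\|\pi_k-P_k\|_*\le3\epsilon .
\end{equation}
The storage function $\Phi_k$ and the energy $r_k^2$, with $r_k\ge0$, are
\begin{equation}
\label{eq:energy}
\begin{aligned}
\Phi_k&=\max\nolimits_{u\in\Z}\big\{\eta G(z_k,u)-\gamma\ip{\pi_k}{z_k-u}\big\},\\
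r_k^2&=2\Phi_k/\beta+\|(s_k,b_k)\|_*^2 .
\end{aligned}
\end{equation}
Taking $u=z_k$ shows that $\Phi_k\ge0$. Therefore
\begin{equation}
\label{eq:basic}
\Phi_k\le r_k^2/2,\quad\|v_k\|\le r_k,\quad\|P_k\|_*\le2r_k .
\end{equation}
The function $\Phi_k$ is a variant of the Fitzpatrick gap \cite{fitzpatrick}. Inequality \eqref{eq:storage} below combines the transportation formula of \cite{burachik} with the averaging step of accelerated methods \cite{chen}.

Finally, define the prediction error and the loss in the restarts by
\begin{equation*}
\begin{aligned}
d_k&=\|v(w_k,b_{k-1})-v_{k-1}\|,\\
\delta_k&=K(\bar w_k+e^3_k,b_{k-1}+e^4_k)-K(s_k,b_k)\ge0 .
\end{aligned}
\end{equation*}
Note that $\|m_k-v_{k-1}\|\le d_k+\epsilon$.

\begin{lemma}
\label{lem:energy}
For every $k\ge1$,
\begin{equation}
\label{eq:diss}
r_k^2+2\delta_k+2\gamma\Phi_{k-1}+\frac{d_k^2}{16q}\le(r_{k-1}+20q\epsilon)^2 .
\end{equation}
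\end{lemma}

\emph{Proof:}
Put $\omega=\frac{\eta L}2(d_k+\epsilon)^2$. Convexity and smoothness of $h$, together with $\xi_k\in\mathcal N_\Z(z_k)$, give for every $u'\in\Z$
$$\eta h(z_k)\le\eta h(u')+\ip{\varphi_k-\eta A(\hat z_k)}{z_k-u'}+\omega .$$
Fix $u\in\Z$. Add this inequality for $u'=z_{k-1}$ and $u'=u$ with weights $\beta$ and $\gamma$. Since $z_k=\beta z_{k-1}+\gamma\hat z_k$ and $\ip{A(u)}{\hat z_k-u}\le\ip{A(\hat z_k)}{\hat z_k-u}$, we obtain
$$\eta G(z_k,u)\le\beta\eta G(z_{k-1},u)+\gamma\ip{\varphi_k}{\hat z_k-u}+\omega .$$
The definitions of $\pi_k$ and $\hat z_k$ give the identity
\begin{equation*}
\begin{aligned}
\gamma\ip{\pi_k}{z_k-u}={}&\beta\gamma\ip{\pi_{k-1}}{z_{k-1}-u}+\gamma\ip{\varphi_k}{\hat z_k-u}\\
&+\beta\ip{\pi_k-\pi_{k-1}}{m_k}.
\end{aligned}
\end{equation*}
Subtracting it and maximizing over $u$ yields
\begin{equation}
\label{eq:storage}
\Phi_k\le\beta\Phi_{k-1}-\beta\ip{\pi_k-\pi_{k-1}}{m_k}+\omega .
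\end{equation}

In the rest of the proof, $s,b,r$ stand for $s_{k-1},b_{k-1},r_{k-1}$, and $w,\bar w,d$ stand for $w_k,\bar w_k,d_k$. Define $\rho\ge0$ by
$$\rho^2=2\Phi_k/\beta+\|(\bar w,b)\|_*^2+2\gamma\Phi_{k-1}+d^2/(16q).$$
By \eqref{eq:momentum} and \eqref{eq:shadow}, $\pi_k-\pi_{k-1}=\varphi_k-\gamma\pi_{k-1}$ differs from $\bar w-s$ by at most $4\epsilon$. Also, $m_k=v(w,b)-e^2_k$, $\|m_k\|\le r+d+\epsilon$ and $\|\bar w-s\|_*\le\rho+r$. Hence
\begin{equation*}
\begin{aligned}
\ip{\pi_k-\pi_{k-1}}{m_k}\ge{}&\ip{\bar w-s}{v(w,b)}\\
&-\epsilon(\rho+r)-4\epsilon(r+d+\epsilon).
\end{aligned}
\end{equation*}
Next, $\|\bar w-w\|_*\le\eta M(d+\epsilon)/\gamma=(d+\epsilon)/(2q)$. Use the upper bound in \eqref{eq:smooth} with $w'=\bar w$ and the lower bound with $w'=s$ to get
\begin{equation*}
\begin{aligned}
\ip{\bar w-s}{v(w,b)}\ge{}&K(\bar w,b)-K(s,b)\\
&+\frac{d^2}{2q}-\frac{(d+\epsilon)^2}{8q}.
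\end{aligned}
\end{equation*}
Insert both estimates into \eqref{eq:storage} and multiply by $2/\beta$. Since $2\omega/\beta\le(d+\epsilon)^2/(2q)$ and $1+\gamma\le1/\beta$,
\begin{equation*}
\begin{aligned}
\rho^2\le{}&r^2-\frac{15d^2}{16q}+\frac{3(d+\epsilon)^2}{4q}+8\epsilon d\\
&+2\epsilon\rho+10\epsilon r+8\epsilon^2 .
\end{aligned}
\end{equation*}
Young's inequality gives $\frac{3(d+\epsilon)^2}{4q}\le\frac{7d^2}{8q}+3\epsilon^2$ and $8\epsilon d\le\frac{d^2}{16q}+256q\epsilon^2$. Thus
$$(\rho-\epsilon)^2\le r^2+10\epsilon r+(12+256q)\epsilon^2\le(r+17q\epsilon)^2 .$$
The left side of \eqref{eq:diss} is obtained from $\rho^2$ by replacing $(\bar w,b)$ with $(\bar w+e^3_k,b+e^4_k)$. By the triangle inequality it is at most $(\rho+2\epsilon)^2$, and \eqref{eq:diss} follows.
$\hfill\square$

The next lemma concerns only the map $R$. It states that little dissipation forces all velocities in a time window to be aligned with all momenta in that window. Its constants do not depend on the length of the window or on the number of agents.

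\begin{lemma}
\label{lem:align}
Let $\mathcal W=\{j+1,\dots,j+T\}$. For all $k,t\in\mathcal W$,
\begin{equation*}
\ip{P_t}{v_k}\ge\frac{\|(s_t,b_t)\|_*^2}{128}-C\Big(q\sum_{k'\in\mathcal W}\delta_{k'}+(qT\epsilon)^2\Big).
\end{equation*}
\end{lemma}

\emph{Proof:}
We first show that a scalar restart satisfies
\begin{equation}
\label{eq:scalar}
|w|^q+|b|^q-2\big|\tfrac{w+b}2\big|^q\ge\tfrac1{64}\max\{|w|,|b|\}^q .
\end{equation}
Scale so that the entry of larger modulus is $1$, and call the other one $x$. The test in \eqref{eq:reset} forces $x\le x_0:=1-\frac1{2q}$. The function $1+|x|^q-2(\frac{1+x}2)^q$ is nonincreasing on $[-1,1]$. At $x_0$ it is a second difference of $x\mapsto x^q$ with step $\frac1{4q}$. It is therefore at least $q(q-1)x_0^{q-2}/(4q)^2\ge1/64$, because $x_0^{q}\ge\frac12$.

Now fix a block $i$. Call $\|\col\{s^i,b^i\}\|_q^q$ the mass of a pair $(s,b)$. Let $E$ be the largest mass of an input of $R$ during $\mathcal W$. Every output then has mass at most $E$. A block with $E=0$ contributes nothing, so assume $E>0$. Let $\Delta$ be the total mass removed by $R$ during $\mathcal W$, and let $\delta^i$ be the contribution of the block to $\sum_{k'\in\mathcal W}\delta_{k'}$. Concavity of $x\mapsto\frac12x^{2/q}$ gives
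\begin{equation}
\label{eq:concave}
\Delta E^{2/q-1}\le q\delta^i .
\end{equation}

For each coordinate $l$ of the block, put
$$\bar b_l=\max_{k'\in\mathcal W}|b_{k',l}|,\qquad\bar e_l=\sum_{k'\in\mathcal W}|e^4_{k',l}|,$$
and let $\bar e^i=(\sum_l\bar e_l^q)^{1/q}$. Call $l$ quiet if it does not restart during $\mathcal W$ and $\bar e_l\le\bar b_l/q$. We claim that
\begin{equation}
\label{eq:loud}
\sum\nolimits_{l~{\rm not~quiet}}\bar b_l^q\le W:=256\Delta+(q\bar e^i)^q .
\end{equation}
The coordinates with $\bar e_l>\bar b_l/q$ contribute at most $(q\bar e^i)^q$. Any other coordinate that is not quiet restarts during $\mathcal W$. Take a time at which $\bar b_l$ is attained. Consider the last restart in $\mathcal W$ at or before that time, or the first one after it if there is none. Between restarts, $b_l$ changes only through $e^4$. So an input of the chosen restart has modulus at least $\bar b_l-\bar e_l\ge(1-1/q)\bar b_l$. By \eqref{eq:scalar} and $(1-1/q)^q\ge\frac14$, this restart removes mass at least $\bar b_l^q/256$. This proves \eqref{eq:loud}.

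By \eqref{eq:band} and $(1+1/q)^q\le3$, every coordinate satisfies, for all $k,t\in\mathcal W$,
$$|s_{k,l}|^q+|b_{k,l}|^q\le4\bar b_l^q,\qquad|s_{k,l}|^{q-1}|P_{t,l}|\le6\bar b_l^q .$$
For a quiet coordinate, all values of $s_l$ and $b_l$ in $\mathcal W$ have the same sign, and $|b_l|\ge(1-1/q)\bar b_l$ throughout. Hence
$${\rm sgn}(s_{k,l})|s_{k,l}|^{q-1}P_{t,l}\ge(1-1/q)^{2q-1}\bar b_l^q\ge\bar b_l^q/16 .$$
Let $Q$ be the sum of $\bar b_l^q$ over the quiet coordinates. An input mass exceeds the corresponding output mass by at most $\Delta$, so $E\le4Q+5W$. Moreover,
\begin{equation}
\label{eq:signed}
\sum\nolimits_l{\rm sgn}(s_{k,l})|s_{k,l}|^{q-1}P_{t,l}\ge Q/16-6W .
\end{equation}

Suppose that $W\le E/1000$. Then the right side of \eqref{eq:signed} is at least $E/128$. The prefactor in \eqref{eq:v} is at least $E^{2/q-1}$, and so $\ip{P^i_t}{v^i_k}\ge E^{2/q}/128$.

Suppose instead that $W>E/1000$. Then $E\le C\Delta$ or $E\le C(q\bar e^i)^q$. By \eqref{eq:concave}, $E^{2/q}\le C(q\delta^i+(q\bar e^i)^2)$. Also, $|\ip{P^i_t}{v^i_k}|\le2E^{2/q}$ by H\"older's inequality.

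In both cases,
$$\ip{P^i_t}{v^i_k}\ge E^{2/q}/128-C\big(q\delta^i+(q\bar e^i)^2\big).$$
We have $E^{2/q}\ge\|\col\{s^i_t,b^i_t\}\|_q^2$, and Minkowski's inequality gives $\sum_i(\bar e^i)^2\le(T\epsilon)^2$. Summing over the blocks proves the lemma.
$\hfill\square$

Together, the two lemmas show that the energy must drop within roughly the time needed to travel to $\Z^\star$.

\begin{lemma}
\label{lem:contract}
There are absolute constants $\nu\in(0,\frac12)$ and $C_1\ge1$ with the following property. Let $r>0$ satisfy $r\ge r_j$, and let $T$ be an integer such that
\begin{equation}
\label{eq:window}
T\ge C_1\big(1/\gamma+|z_j|_{\Z^\star}/r\big),\qquad20q^2T\epsilon\le\nu r .
\end{equation}
Then $r_k\le2r$ for $j\le k\le j+T$, and $r_{j+T}\le(1-\nu/q)r$.
\end{lemma}

\emph{Proof:}
Put $\theta=\nu/q$. By Lemma \ref{lem:energy}, $r_k$ increases by at most $20q\epsilon$ per iteration, and so by at most $\theta r$ over the window. This proves the first claim.

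Suppose that $r_{j+T}>(1-\theta)r$. Then $r_k\ge(1-2\theta)r$ throughout the window. The right side of \eqref{eq:diss} is at most $r_{k-1}^2+80q\epsilon r$. Summing gives
\begin{equation}
\label{eq:total}
\sum_{k=j+1}^{j+T}\Big(2\delta_k+2\gamma\Phi_{k-1}+\frac{d_k^2}{16q}\Big)\le6\theta r^2 .
\end{equation}
There are at least $T/3$ integers $t$ with $j+T/2\le t<j+T$. Since $\gamma T\ge1$, one of them satisfies $\Phi_t\le9\nu r^2$. Fix this $t$. For small $\nu$, \eqref{eq:energy} gives $\|(s_t,b_t)\|_*^2\ge r^2/2$. Lemma \ref{lem:align}, \eqref{eq:window} and \eqref{eq:total} then yield
$$\ip{P_t}{v_k}\ge r^2/256-C\nu r^2,\qquad j<k\le j+T .$$

By \eqref{eq:shadow}, $\|\pi_t-P_t\|_*\le3T\epsilon\le\nu r$. By \eqref{eq:total}, $\|m_k-v_{k-1}\|\le d_k+\epsilon\le11\sqrt\nu\,r$ for $j<k\le j+T$. In view of \eqref{eq:basic}, we can fix $\nu$ so small that $\|\pi_t\|_*\le5r$, $\|m_{j+1}\|\le3r$, and
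$$\ip{\pi_t}{m_k}\ge r^2/300,\qquad j+2\le k\le t .$$
Summing the steps from $j+1$ to $t$ gives
\begin{equation}
\label{eq:travel}
\ip{\pi_t}{z_j-z_t}\ge Tr^2/600-16r^2 .
\end{equation}

Let $z^\star\in\Z^\star$ be nearest to $z_j$. By \eqref{eq:sandwich}, $G(z_t,z^\star)\ge0$. Taking $u=z^\star$ in \eqref{eq:energy} thus gives $\gamma\ip{\pi_t}{z^\star-z_t}\le\Phi_t$. Consequently,
$$\ip{\pi_t}{z_j-z_t}\le5r|z_j|_{\Z^\star}+9r^2/\gamma .$$
For $C_1$ large, this contradicts \eqref{eq:travel} and \eqref{eq:window}.
$\hfill\square$

We can now state the main result. Define
\begin{equation*}
\begin{aligned}
\varrho_k&=r_0e^{-c\gamma k/q}+\min\Big\{r_0,\frac{qD}k\Big\}+q\sqrt{D\epsilon}+\frac{q^2\epsilon}\gamma,\\
k_0&=\frac{Cq}\gamma\ln\Big(e+\frac{r_0}{\gamma D}\Big),
\end{aligned}
\end{equation*}
where the minimum equals $r_0$ for $k=0$. Recall that $1/\gamma=2(1+L/M)$. If $s_0=b_0=0$, then $r_0^2\le\Gap(z_0)/(q(L+M))$.

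\begin{theorem}
\label{thm:main}
Consider \eqref{alg} with the parameters \eqref{eq:par}. Under Assumption \ref{ass:game}, the following statements hold for every initial state and all disturbances bounded by $\epsilon$.

i) For all $k\ge0$, $r_k\le C\varrho_k$ and
\begin{equation}
\label{eq:main}
\begin{aligned}
\Gap(z_k)&\le Cq\big(MD\varrho_k+(L+M)\varrho_k^2\big),\\
\res(z_{k+1})&\le Cq(L+M)\varrho_k .
\end{aligned}
\end{equation}
In particular, if $\epsilon=0$ and $k\ge k_0$, then
\begin{equation}
\label{eq:nominal}
\begin{aligned}
\Gap(z_k)&\le Cq^2MD^2/k,\\
\res(z_{k+1})&\le Cq^2(L+M)D/k .
\end{aligned}
\end{equation}

ii) If the error bound \eqref{eq:eb} holds, then, with $\tau=qM\kappa+1/\gamma$,
\begin{equation}
\label{eq:linear}
|z_k|_{\Z^\star}\le C\tau r_0e^{-ck/(q\tau)}+Cq^2\tau^2\epsilon,\quad\forall k\ge0 .
\end{equation}

iii) The set $\mathcal A=\Z^\star\times\{0\}\times\{0\}$ is ISS.
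\end{theorem}

\emph{Proof:}
Put $\theta=\nu/q$.

i) Let $r_\epsilon=C_2(q\sqrt{D\epsilon}+q^2\epsilon/\gamma)$. If the absolute constant $C_2$ is large, then $T=\lceil C_1(1/\gamma+D/r)\rceil$ satisfies \eqref{eq:window} for every $j$ and every positive $r\ge r_\epsilon$. Fix such an $r$. If $r_j\le r$, repeated use of Lemma \ref{lem:contract} at level $r$ shows that $r_k\le2r$ for all $k\ge j$. In particular,
\begin{equation}
\label{eq:stable}
r_k\le2\max\{r_0,r_\epsilon\},\quad\forall k\ge0 .
\end{equation}
If $r<r_0$, apply Lemma \ref{lem:contract} successively at the levels $r(1-\theta)^{-i}$ for $i=I,\dots,1$, where $I=\lceil\theta^{-1}\ln(r_0/r)\rceil$. We reach $r_j\le r$ after at most
$$2C_1\Big(\frac I\gamma+\frac D{\theta r}\Big)\le C_3q\Big(\frac1\gamma\ln\frac{er_0}r+\frac Dr\Big)$$
iterations. For a given $k\ge1$, it follows that
$$r_k\le2\max\big\{r_\epsilon,\ r_0e^{1-\gamma k/(2C_3q)},\ 2C_3qD/k\big\}.$$
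Together with \eqref{eq:stable}, this gives $r_k\le C\varrho_k$.

By \eqref{eq:shadow}, \eqref{eq:energy} and \eqref{eq:basic}, every $u\in\Z$ satisfies
\begin{equation}
\label{eq:cert}
\eta G(z_k,u)\le r_k^2/2+(2\gamma r_k+3\epsilon)\|z_k-u\| .
\end{equation}
Since $\|z_k-u\|\le D$, $\gamma/\eta=2qM$ and $D\epsilon\le\varrho_k^2$, the first bound in \eqref{eq:main} follows.

For the residual, use $\xi_k/\eta\in\mathcal N_\Z(z_k)$ and \eqref{eq:momentum} to get
\begin{equation*}
\begin{aligned}
\eta\,\res(z_k)&\le\|\varphi_k\|_*+\eta L(d_k+\epsilon)+\eta M\|m_k\|/\gamma\\
&\le2r_k+2r_{k-1}+3\epsilon+(r_{k-1}+d_k+\epsilon)/q .
\end{aligned}
\end{equation*}
By Lemma \ref{lem:energy}, this is at most $C(r_{k-1}+q\epsilon)$, which proves the second bound in \eqref{eq:main}.

If $\epsilon=0$ and $k\ge k_0$, then $r_0e^{-c\gamma k/q}\le qD/k$ and $q(L+M)/k\le M$. Hence \eqref{eq:main} implies \eqref{eq:nominal}.

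ii) We first show that
\begin{equation}
\label{eq:dist}
|z_k|_{\Z^\star}\le21\tau r\quad{\rm whenever}\quad r\ge\max\{r_k,\epsilon/\gamma\}.
\end{equation}
Let $J$ be the gradient of $\frac12\|\cdot\|^2$. It is continuous, with $\ip{J(z)}z=\|z\|^2$ and $\|J(z)\|_*=\|z\|$. Choose $u\in\Z$ such that
$$0\in F(u)+J(u-z_k)/\kappa+\mathcal N_\Z(u),$$
and put $\ell=\|u-z_k\|$. Then $\res(u)\le\ell/\kappa$, so \eqref{eq:eb} gives $|z_k|_{\Z^\star}\le2\ell$. Also, $\ip{F(u)}{z_k-u}\ge\ell^2/\kappa$. By \eqref{eq:sandwich} and \eqref{eq:cert},
$$\eta\ell^2/\kappa\le r^2/2+5\gamma r\ell .$$
Therefore $\ell\le(10qM\kappa+\sqrt{qM\kappa/\gamma})r\le\frac{21}2\tau r$, which proves \eqref{eq:dist}.

Now let $T=\lceil22C_1\tau\rceil$ and $r'_\epsilon=C_4q^2\tau\epsilon$, with $C_4$ a large absolute constant. Then $r'_\epsilon\ge\epsilon/\gamma$. By \eqref{eq:dist}, condition \eqref{eq:window} holds for every positive $r\ge\max\{r_j,r'_\epsilon\}$. Applying Lemma \ref{lem:contract} on consecutive windows gives
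$$r_k\le2\max\big\{r_0(1-\theta)^{\lfloor k/T\rfloor},\ r'_\epsilon\big\}.$$
Combining this with \eqref{eq:dist} proves \eqref{eq:linear}.

iii) Let $\zeta_k=(z_k,s_k,b_k)$. The number $r_0$ is a continuous function of $\zeta_0$ that vanishes on the compact set $\mathcal A$. Thus $r_0\le\alpha_1(|\zeta_0|_{\mathcal A})$ for some $\alpha_1\in\mathcal K_\infty$. The function $\Gap$ is continuous on the compact set $\Z$ and vanishes only on $\Z^\star$. Thus $|z|_{\Z^\star}\le\alpha_2(\Gap(z))$ for some $\alpha_2\in\mathcal K_\infty$. Since $\|(s_k,b_k)\|_*\le r_k$, part i) gives $|\zeta_k|_{\mathcal A}\le\alpha_3(\varrho_k)$ for some $\alpha_3\in\mathcal K_\infty$. Finally, $\varrho_k$ is a $\mathcal{KL}$ function of $(r_0,k)$ plus a $\mathcal K_\infty$ function of $\epsilon$. The inequality $\alpha_3(x+y)\le\alpha_3(2x)+\alpha_3(2y)$ completes the proof.
$\hfill\square$

By Lemma \ref{lem:network}, the gap bounds in Theorem \ref{thm:main} control both the duality gap and the consensus error of the two-subnetwork game. With quadratic costs and polytopic constraints, \eqref{eq:eb} holds automatically, so the convergence is linear. This includes the purely bilinear game of Example \ref{ex:timer}.

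\begin{remark}
\label{rem:optimal}
Let $q=2$. On bilinearly coupled problems of large dimension, every deterministic first-order method has worst-case gap $\Omega(LD^2/k^2+MD^2/k)$ \cite{ouyang}. The gap bound in \eqref{eq:nominal} is therefore optimal up to an absolute constant. Up to its logarithm, $k_0$ is the time at which the second term starts to dominate. For $(1/\kappa)$-strongly convex costs, $\Omega(\sqrt{L\kappa}+M\kappa)$ iterations per digit are necessary \cite{zhang}. Estimate \eqref{eq:linear} matches this order, without knowledge of $\kappa$, whenever $M\kappa\ge1+L/M$. Treating $F$ as a single Lipschitz operator would put $L+M$ in place of $M$ in both rates. For smaller $\kappa$, our bound becomes optimal after $M$ is replaced by $\max\{M,\sqrt{L/\kappa}\}$ in \eqref{eq:par}, but this choice requires $\kappa$.
\end{remark}

\begin{example}
Consider a matrix game $\min_x\max_yx^\top By$ over two simplices, with at most $n$ actions per player and entries $|B_{ij}|\le1$. Take $q=\max\{2,\ln n\}$. Since $n^{1/q}\le e$, Assumption \ref{ass:game} holds with $L=0$, $M=e^2$ and $D\le3$. Starting from $s_0=b_0=0$, we have $k_0\le Cq$, and the duality gap never exceeds $2$. For $\epsilon=0$, the duality gap of the current iterate is therefore at most $Cq^2/k$ for all $k\ge1$. This is within a factor $\mathcal O(\ln n)$ of the bound for the running average of mirror-prox \cite{nemirovski}. The same iterates converge linearly, and the equilibrium set is ISS even if it lies on the boundary of the simplices.
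\end{example}

\section{CONCLUDING REMARKS}

We showed that a restart test applied separately to each coordinate can replace the timers and reset signals of accelerated NE seeking. The resulting time-invariant algorithm is ISS in Lipschitz monotone games on compact sets. It attains the optimal long-run gap rate, independently of the smoothness of the private costs, and it adapts to unknown error bounds. The constants in our proofs are large, and we make no claim about numerical performance. We have not obtained the optimal rates for $k<k_0$, or for unknown $\kappa$ with $M\kappa\ll L/M$. Reaching them without coordination seems to require a gain $\gamma$ that each agent adapts on its own, and this remains open.

\end{document}
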